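# On the Convergence and Freezing of Adaptively Weighted Flow Map Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow maps are commonly trained with a per-sample adaptive weight: a sample with residual $r$ has its loss multiplied by $(\|r\|^2+c)^{-p}$, often with $p=1$. Existing convergence analyses either omit this weight or replace it by one scalar shared by all samples. We analyze the per-sample weight itself and find a sharp transition at $p=1/2$. For functional gradient descent on the MeanFlow and Lagrangian objectives, with time resolved on $N$ grid points, training takes $N^{\max(1,2p)}$ iterations up to logarithmic factors. For $p\le 1/2$, it converges exponentially in optimization time, at a rate independent of $N$. For $p>1/2$, noise of arbitrarily small polynomial size freezes it: the one-step generator essentially stays within $\sqrt{c/(2p-1)}$ of its initialization for nearly $N^{2p}$ iterations. This holds in every dimension, for every teacher, and from every initialization with bounded residual. Hence $p=1/2$ is the only exponent that both bounds the update and keeps learning in the continuous-time limit.

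## 1 Introduction

A flow map replaces the numerical integration of a generative differential equation by one network evaluation (Song et al., 2023; Boffi et al., 2025; Geng et al., 2025a). Two devices are central to its training. The regression target is placed under a stop gradient, and each sample is reweighted according to the size of its own residual.

Nath et al. (2026) and Shen et al. (2026) explained the first device. They solved the functional gradient flow of the unweighted losses and showed that it reaches the true flow map. Nath et al. also studied the second. They observed that finite updates can diverge and that normalization with exponent $p\ge1/2$ bounds them. For $p=1$ they proved convergence to a neighborhood of the solution, assuming that the squared residual norm grows at most linearly during training.

Their normalization divides the whole update by one number, so it amounts to a choice of step size. The weight used in practice, including in their image experiments, varies from sample to sample. It changes the direction of the update and makes the dynamics nonlinear. We ask whether training with this weight converges, and how long it takes.

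**Contributions.** We answer both questions in the functional setting, for every exponent.

1. **Global convergence.** The weighted MeanFlow gradient flow has a convergent solution for every $p$ (Theorem 1). On a time grid, gradient descent converges for both objectives, with no hypothesis on the iterates (Theorem 2). For $p\le1/2$ the rate is independent of the grid, also when the targets are sampled velocities (Theorem 3).
2. **Freezing above $p=1/2$.** Our main result is that, for $p>1/2$, vanishing noise stops gradient descent from following the gradient flow. The residual collects into isolated jumps that transmit almost no training signal (Theorem 4).
3. **Sharp complexity.** The upper and lower bounds match up to logarithmic factors (Corollary 1). The lower bound holds for each initialization separately, so it does not rely on a constructed worst case.

**Organization.** Section 2 recalls the objectives and Section 3 states the results. Section 4 discusses earlier work. Section 5 works through an example, which shows that the noise is needed and that the freezing radius is optimal. All proofs are in the appendix.

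## 2 Background and preliminaries

**Flow matching and flow maps.** Let $X_0$ be noise and let $X_1$ be an independent data sample. Put $X_s=(1-s)X_0+sX_1$ and $V=X_1-X_0$. Flow matching learns the velocity $\mathbb E[V\mid X_s=x]$. We allow any teacher velocity $v$ on $\mathbb R^d\times[0,1]$. Its flow map $\Phi^\star(x,s,t)$ is the position at time $t$ of the solution of $\dot x=v(x,\cdot)$ started from $x$ at time $s$. The model is
$$\Phi(x,s,t)=x+(t-s)\,u(x,s,t),$$
and $\Phi(\cdot,0,1)$ is the one-step generator.

**Learning flow maps.** The MeanFlow and Lagrangian losses regress $u$ on the target $\mathrm{sg}(u-r)$, where $\mathrm{sg}$ is the stop gradient. Their residuals are
$$r^{\mathrm{MF}}=-\big(\partial_s\Phi+\nabla_x\Phi\,v(x,s)\big),\qquad r^{\mathrm L}=\partial_t\Phi-v(\Phi,t). \tag{1}$$
If $(x,s,t)$ is sampled with density $\rho$, the $L^2$ gradient of either loss is $\rho\,r$.

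**Adaptive weighting.** Fix $c>0$ and $p\ge0$. Multiplying each sample's loss by $\mathrm{sg}\big((\|r\|^2+c)^{-p}\big)$ changes the gradient to $\rho\,\Psi(r)$, where
$$\Psi(r)=\frac{r}{(\|r\|^2+c)^p},\qquad \|\Psi(r)\|=\psi(\|r\|),\qquad \psi(z)=\frac{z}{(z^2+c)^p}. \tag{2}$$

**Comments on Equation 2.** The function $\psi$ is bounded exactly when $p\ge1/2$, and increasing exactly when $p\le1/2$. For $p>1/2$ it increases up to
$$z_*=\sqrt{c/(2p-1)}$$
and then decays to zero. Beyond $z_*$, a larger residual receives a smaller correction. For $p=1$ and $c=10^{-3}$ we have $z_*\approx0.03$, in the Euclidean norm of $\mathbb R^d$.

## 3 Theoretical analysis of adaptively weighted flow maps

### 3.1 Setting

**Finite time resolution.** With exact derivatives in (1), unweighted functional gradient descent can diverge for every step size (Nath et al., 2026, Proposition 1). For finite steps we therefore restrict $s<t$ to multiples of $h=1/N$ and use
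$$
\begin{aligned}
r^{\mathrm{MF}}(x,s,t)&=\tfrac1h\big[\Phi(x,s,t)-\Phi(x+hv(x,s),s+h,t)\big],\\
r^{\mathrm L}(x,s,t)&=\tfrac1h\big[\Phi(x,s,t)-\Phi(x,s,t-h)\big]-v\big(\Phi(x,s,t-h),t-h\big).
\end{aligned}\tag{3}
$$
The first is the residual of consistency distillation (Song et al., 2023). Both tend to (1) for smooth $\Phi$. Each vanishes identically exactly when $\Phi$ is the Euler flow map $\Phi^h$ of $v$.

**Gradient descent.** We study the iteration
$$u_{k+1}=u_k-\eta\,\rho\,\Psi(r_k)+\sigma\,\xi_k(s,t). \tag{4}$$
The vectors $\xi_k(s,t)$ are independent and uniform on the unit ball. They model a very small perturbation, such as rounding error. The optimization time is $\tau=\eta k$.

**The chain of a sample.** Fix an input $x$. Under (4), the value $\Phi_k(x,0,1)$ depends on the model at only $N$ points, which we call the *chain* of $x$. For $i=1,\dots,N$, these points are:

- $(x_{1-ih},\,1-ih,\,1)$ for MeanFlow, where $(x_s)$ is the Euler trajectory from $x_0=x$;
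- $(x,\,0,\,ih)$ for the Lagrangian objective.

**Assumption 1 (Bounds on the chain).** On the chain, $0<\rho_{\min}\le\rho\le\rho_{\max}$ and the initial residual has norm at most $M$. For the Lagrangian objective, $v$ is $L$-Lipschitz in space. For MeanFlow no such condition is imposed, and we set $L=0$ in all formulas.

If $v$ is Lipschitz, $u_0$ is $C^1$, and $\rho$ is continuous and positive, these constants can be chosen independently of $N$.

**Assumption 2 (Step size).** $\eta=\lambda/N$ with $0<\lambda\le c^p/(2\rho_{\max})$.

The order $1/N$ is forced. The linearization of (4) at $\Phi^h$ is triangular along the chain and has the eigenvalue $1-\eta N\rho(x,0,1)c^{-p}$. Steps of larger order make the solution unstable.

### 3.2 Convergence results

We begin with the gradient flow $\partial_\tau u=-\rho\,\Psi(r^{\mathrm{MF}})$ with exact derivatives. Fix $t$ and an exact trajectory $(x_s)_{0\le s\le t}$ of $v$. Put $y=t-s$ and $f(\tau,y)=\Phi_\tau(x_s,s,t)$. Then $r^{\mathrm{MF}}=\partial_yf$, and the flow becomes the nonlinear system
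$$\partial_\tau f+y\,\rho\,\Psi(\partial_yf)=0,\qquad f(\tau,0)=x_t. \tag{5}$$

**Theorem 1.** *Let $p\ge0$. Suppose that, along the trajectory, $\rho$ is Lipschitz and at least $\rho_{\min}>0$, and that $f(0,\cdot)$ is $M$-Lipschitz. Then (5) has a global, locally Lipschitz solution in the almost everywhere sense, of the form*
$$\Phi_\tau(x_s,s,t)=\Phi_0(x_{t_\tau},t_\tau,t)\qquad\text{for some }t_\tau\in[s,t].$$
*With $\gamma_0=\rho_{\min}(M^2+c)^{-p}$, it satisfies*
$$\|\Phi_\tau(x_s,s,t)-\Phi^\star(x_s,s,t)\|\le M(t-s)\,e^{-\gamma_0\tau}.$$

The closed form of Nath et al. and Shen et al. thus survives the weighting, which only changes the clock $t_\tau$. Nothing happens at $p=1/2$ in this statement. The exponent first appears in the rate of gradient descent.

**Theorem 2.** *Let $p\ge0$ and let Assumptions 1 and 2 hold. For either objective, and every $k$ with $2N\sigma k\le M$,*
$$\|\Phi_k(x,0,1)-\Phi^h(x,0,1)\|\le e^L\big(Me^{-\gamma\eta k}+2N\sigma k\big),$$
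*where*
$$\gamma=\rho_{\min}\,e^{-2pL}\,\frac{\min\{\psi(M),\psi(2MN)\}}{M}.$$

For $\sigma=0$ this is convergence to the solution itself. If $p\le1/2$, then $\gamma=e^{-2pL}\gamma_0$ does not depend on $N$. If $p>1/2$, then $\gamma$ is of order $N^{1-2p}$.

**Sampled targets.** Improved MeanFlow (Geng et al., 2025b) needs no teacher. It differentiates along a learned velocity $b$ and regresses on the sample $V$. We consider the stage at which $b$ is held at the stationary point of its own weighted regression,
$$\mathbb E[\Psi(b(x,s)-V)\mid X_s=x]=0.$$
Let $r_k$ be the MeanFlow residual (3) with $b$ in place of $v$. The expected update is
$$u_{k+1}=u_k-\eta\,\rho\,\mathbb E[\Psi(r_k+b-V)\mid X_s=x]. \tag{6}$$

**Theorem 3.** *Let $p\le1/2$ and let Assumptions 1 and 2 hold. Suppose that $\mathbb E[\|V-b\|\mid X_s]\le B$ on the chain. Then (6) satisfies*
$$\|\Phi_k(x,0,1)-\Phi^h(x,0,1)\|\le Ce^{-\eta k/C}.$$
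*Here $\Phi^h$ is the Euler flow map of $b$, and $C$ depends only on $p,c,B,M,\rho_{\min},\rho_{\max}$.*

### 3.3 Freezing of gradient descent

Theorem 1 suggests that the factor $N^{1-2p}$ in Theorem 2 is an artifact of the proof. Our main result shows that it is attained, up to logarithms, from every initialization that is not already close to the solution.

**Theorem 4.** *Let $p>1/2$ and let Assumptions 1 and 2 hold. Fix $\varepsilon>0$ and any $m\ge2p+3$, and let $\sigma=N^{-m}$. There is a constant $C_*$ such that, for either objective and all $N\ge C_*$, with probability at least $1-dN^{-m}$,*
$$\boxed{\;\|\Phi_k(x,0,1)-\Phi_0(x,0,1)\|\le e^L(z_*+\varepsilon)\quad\text{for all }\;k\le\frac{N^{2p}}{C_*(\log N)^{(2p-1)(2p+2)}}.\;}$$
*The constant depends only on $p,c,m,\varepsilon,\lambda,M,L,\rho_{\min},\rho_{\max}$.*

The corresponding optimization time is $N^{2p-1-o(1)}$. So as $N\to\infty$, MeanFlow training moves the generator by at most $z_*$ in any finite optimization time, however wrong the initialization is.

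**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\sigma=N^{-m}$ with $m\ge2p+3$. Fix $E>0$, with $E>2e^Lz_*$ if $p>1/2$. Suppose that $\|\Phi_0(x,0,1)-\Phi^h(x,0,1)\|\ge E$, and let $k_E$ be the first iteration at which this error is at most $E/2$. For large $N$,*
$$
\begin{aligned}
N/C&\le k_E\le CN&&\text{if }p\le1/2,\\
N^{2p}\big/\big(C(\log N)^{(2p-1)(2p+2)}\big)&\le k_E\le CN^{2p}&&\text{if }p>1/2.
\end{aligned}
$$
*The second line holds with probability at least $1-dN^{-m}$. The constant $C$ depends only on $E$ and the parameters listed in Theorem 4.*

**The mechanism.** Correcting the residual at one point of the chain shifts the target of the next point. Training therefore passes residual along the chain until it leaves through the generator. A point holding residual $z$ passes it on at a rate proportional to $\psi(z)$.

Above $z_*$ this is unstable, because a point that holds more passes on less. The residual gathers into jumps, and the jumps merge. After $k$ iterations, only about a fraction $k^{-1/(2p)}$ of the points remain above the threshold. These few points hold nearly all the excess residual, and their weights are too small to release it.

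The proof has three parts. Noise forces every large residual to move (Lemma 3). Each move spends part of a finite entropy budget, so residuals of intermediate size are rare (Lemma 4). A second family of entropies then bounds the total amount that reaches the generator.

## 4 Related work

**Flow map training dynamics.** Goldstein et al. (2026) showed that the MeanFlow update is not the gradient of a scalar loss. Nath et al. (2026) and Shen et al. (2026) proved functional convergence of the unweighted gradient flow. Our setting and the reduction to single trajectories come from these works, and the case $p=0$ of Theorem 1 is theirs. Wang et al. (2026) give finite-sample bounds for the unweighted update in a spline model. None of these results covers per-sample weights.

**Robust losses.** The pseudo-Huber loss of Song and Dhariwal (2024) is the case $p=1/2$. The tangent normalization of Lu and Song (2025) is likewise bounded and monotone. Geng et al. (2025a) use the full family (2). With sampled targets, a non-quadratic loss can change what is learned. Issenhuth et al. (2025) show that the gradients of consistency training and distillation then differ. Heilmann and Ochs (2026) identify the velocity learned under the Euclidean distance as a conditional geometric median. Accordingly, $b$ in Theorem 3 need not be the mean velocity. Theorem 4 concerns a different effect, since there the fixed point is correct for every $p$.

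**Non-monotone fluxes.** The derivative of (5) in $y$ is a system of the type introduced by Keyfitz and Kranzer (1980), and reducing such a system to a scalar equation is classical. For $p=1$, $\Psi$ is the flux of Perona and Malik (1990), whose discretizations are known to form staircases. Decreasing rates also cause condensation in zero-range processes (Grosskinsky et al., 2003).

Esedoglu and Greer (2009), following Kohn and Otto (2002), bound how fast Perona–Malik staircases can coarsen. We need the reverse statement, that coarsening must occur, and obtain it from noise and the one-directional structure of the stop gradient. Lemma 2 is a discrete, vector-valued version of the entropies of Novick-Cohen and Pego (1991) and Plotnikov (1994). Lemma 3 adapts the coupling argument of Jin et al. (2017) for escaping saddle points. The proof of Theorem 3 uses a discrete entropy estimate in the spirit of Tadmor (1987).

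## 5 A worked example

Take MeanFlow with a constant teacher $v\equiv v_0$, density $\rho=1$, and initialization $u_0=0$. The initial residual and the initial error both have norm $M=\|v_0\|$.

**The noise cannot be removed.** If $\sigma=0$, then $u_k$ remains constant in $(x,s,t)$, and $r_{k+1}=r_k-\eta\Psi(r_k)$. The error halves in $O(N)$ iterations for every $p$. Now take $p=1$, $M>2z_*$ and $\sigma=N^{-100}$. By Corollary 1, halving the error takes at least order $N^2/\log^4N$ iterations. The fast solution exists but is unstable.

**The radius $z_*$ is optimal.** Let $p>1/2$ and $M<z_*$. In the notation of Appendix B.2, $\varphi_{i-1}\le\varphi_i$, and both $\varphi_i(z)$ and $z-\varphi_i(z)$ increase on $[0,z_*]$. By (10), the largest residual norm grows by at most $2N\sigma$ per step while it is below $z_*$. With $\sigma$ as in Theorem 4, it therefore stays below $z_*$ for $N^{2p}$ steps when $N$ is large.

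The proof of Theorem 2 then applies with $\gamma=\psi(M)/M$. The generator moves by nearly $M$ in $O(N)$ iterations, so no radius smaller than $z_*$ is possible in Theorem 4.

## 6 Conclusion

A single global weight rescales the step, whereas a per-sample weight changes how errors travel through the bootstrapped targets. Bounded updates require $p\ge1/2$. We have shown that convergence at a rate independent of the time resolution requires $p\le1/2$. Above this threshold, training slows down by a factor of $N^{2p-1}$, up to logarithms.

**Limitations and future directions.** Our results concern functional gradient descent, in which different time pairs share no parameters. Theorem 4 uses the one-sided differences (3) and very small noise, and it is asymptotic in $N$. It does not cover minibatch noise of constant size. It also does not say that networks fail at $p=1$, where they often work well. It suggests that their success depends on something absent from this model, such as smoothness in time, and quantifying that is a natural next step. Theorem 3 holds the learned velocity fixed. It does not treat the original MeanFlow target, which places the sampled velocity inside the derivative.

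## A Additional reminders

**Derivatives of $\Psi$.** At a point of norm $z$, the symmetric matrix $\nabla\Psi$ has tangential eigenvalue $(z^2+c)^{-p}$ and radial eigenvalue
$$\psi'(z)=\frac{c+(1-2p)z^2}{(z^2+c)^{p+1}}. \tag{7}$$
With $\theta=z^2/(z^2+c)$, the latter equals $c^{-p}(1-\theta)^p(1-2p\theta)$. Since $2p\theta(1-\theta)^p\le2/e$, the map $\Psi$ is $c^{-p}$-Lipschitz. One more differentiation gives $\|\nabla^2\Psi(r)\|\le C_p\|r\|^{-1-2p}$ in operator norm, uniformly in $c$ and $d$.

**Viscosity solutions.** We use the following facts (Crandall and Lions, 1983; Souganidis, 1985). Let $H:\mathbb R^2\to\mathbb R$ satisfy $H(y,0)=0$ and
$$|H(y,z)-H(y,z')|\le C|z-z'|,\qquad |H(y,z)-H(y',z)|\le C|y-y'|(1+|z|).$$
For bounded Lipschitz initial data, $\partial_\tau A+H(y,\partial_yA)=0$ has a viscosity solution that is bounded and Lipschitz on $[0,T]\times\mathbb R$ for each $T$. A bounded uniformly continuous subsolution that starts below such a supersolution stays below it.

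## B Main proofs

### B.1 Gradient flow

**Proof of Theorem 1.** Let $A_0(y)=\int_0^y\|\partial_yf(0,\cdot)\|$ be the arclength of the initial curve. Write $f(0,\cdot)=\Gamma\circ A_0$, where $\Gamma$ is $1$-Lipschitz, $\Gamma(0)=x_t$, and $\|\Gamma'\|=1$ outside a null set $Z$. Extend $A_0$ and $\alpha(y)=y\rho$ from $[0,t]$ to $\mathbb R$ by their boundary values. Let $A$ be the viscosity solution of
$$\partial_\tau A+\alpha(y)\,\psi(\partial_yA)=0,\qquad A(0,\cdot)=A_0.$$
Zero is a solution, and $A_0$ is a supersolution because it is nondecreasing. Hence $0\le A\le A_0$.

Let $\beta(y)=\max(y,0)$ for $y\le t$ and $\beta(y)=te^{y/t-1}$ for $y\ge t$. We check that $\bar A=M\min\{e^{-\gamma_0\tau}\beta(y),t\}$ is a supersolution. Where $0<\bar A<Mt$, we have $0\le\partial_y\bar A\le M$ and $\min(y,t)\,\partial_y\bar A=\bar A$. Therefore
$$\alpha\,\psi(\partial_y\bar A)\ge\gamma_0\bar A=-\partial_\tau\bar A.$$
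The constant pieces are solutions. No smooth function touches the concave corner from below. At $y=0$, both $\alpha$ and the $\tau$-derivative of any test function vanish. Since $A_0\le\bar A(0,\cdot)$, comparison gives $A\le Mye^{-\gamma_0\tau}$ on $[0,t]$.

Set $f=\Gamma\circ A$. At almost every point with $A\notin Z$, the chain rule and the identity $\Psi(z\Gamma')=\psi(z)\Gamma'$ give (5). At almost every point with $A\in Z$, the gradient of the Lipschitz function $A$ vanishes. So does that of $f$, and (5) holds again.

Since $0\le A(\tau,y)\le A_0(y)$, there is $y'\in[0,y]$ with $A(\tau,y)=A_0(y')$. Take $t_\tau=t-y'$. Finally, $\|f-x_t\|\le A$ gives the error bound. ∎

### B.2 Reduction to the chain

From now on, superscripts count iterations and subscripts label the points of the chain, which we call *cells*. Let $f_i^k$ be the value of $\Phi_k$ at cell $i$.

- For MeanFlow, put $f_0^k=\Phi^h(x,0,1)$ and $T_i=\mathrm{Id}$.
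- For the Lagrangian objective, put $f_0^k=x$ and $T_i(y)=y+hv(y,(i-1)h)$.

In both cases $T_i$ is $e^{hL}$-Lipschitz, and
$$r_i^k=\frac{f_i^k-T_i(f_{i-1}^k)}{h},\qquad f_i^{k+1}=f_i^k+ih\big(-\eta\rho_i\Psi(r_i^k)+\sigma\xi_i^k\big).$$

Let $\omega_i=e^{-ihL}$ and $q_i^k=\omega_ir_i^k$. Define
$$F_i(q)=\eta i\rho_i\,\omega_i\Psi(q/\omega_i),\qquad \varphi_i(z)=\frac{\eta i\rho_i\,\omega_i^{2p}\,z}{(z^2+c\,\omega_i^2)^p}.$$
The vector $F_i(q)$ points along $q$ and has norm $\varphi_i(\|q\|)$. By Assumption 2, $F_i$ and $\varphi_i$ are $\frac12$-Lipschitz. In particular, $\|F_i(q)\|\le\|q\|/2$ and $\|q-F_i(q)\|=\|q\|-\|F_i(q)\|$.

Write $F_i^k=F_i(q_i^k)$, $F_0^k=0$ and $\zeta_i^k=\sigma i\omega_i\xi_i^k$, so that $\|\zeta_i^k\|\le N\sigma$. The update reads
$$\omega_i(f_i^{k+1}-f_i^k)=h(-F_i^k+\zeta_i^k). \tag{8}$$
With the inflow $J_i^k=-\omega_i\big[T_i(f_{i-1}^{k+1})-T_i(f_{i-1}^k)\big]/h$, we obtain
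$$q_i^{k+1}=q_i^k-F_i^k+J_i^k+\zeta_i^k,\qquad \|J_i^k\|\le\|F_{i-1}^k\|+N\sigma. \tag{9}$$
The whole sequence $(J_i^k)_k$ depends only on the noise of cells $1,\dots,i-1$. Taking norms in (9) gives
$$\|q_i^{k+1}\|\le\|q_i^k\|+\|F_{i-1}^k\|-\|F_i^k\|+2N\sigma. \tag{10}$$

The values of $\Phi^h$ on the chain satisfy $f_i=T_i(f_{i-1})$. Induction on $i$ therefore yields
$$\|\Phi_k(x,0,1)-\Phi^h(x,0,1)\|\le e^L\,h\sum_{i=1}^N\|q_i^k\|. \tag{11}$$

### B.3 Convergence rates

**Lemma 1 (Comparison).** *Let $\Lambda,\gamma>0$ and $\nu\ge0$, with $\eta N\gamma\le1$. Suppose that nonnegative numbers satisfy $e_i^0\le\Lambda$, $\phi_0^k=0$, and, for $1\le i\le N$ and $k<n$,*
$$e_i^{k+1}\le e_i^k+\phi_{i-1}^k-\phi_i^k+\nu,\qquad \phi_i^k\ge\eta i\gamma\min(e_i^k,\Lambda).$$
*Then $\frac1i\sum_{j\le i}e_j^k\le\Lambda(1-\eta\gamma)^k+k\nu$ for all $i$ and all $k\le n$.*

*Proof.* Let $H(z)=\gamma\min(z,\Lambda)$, and call the claimed bound $a_k$. Assume that it holds at step $k$. Summing over cells gives
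$$\sum_{j\le i}e_j^{k+1}\le\sum_{j\le i}e_j^k-\eta iH(e_i^k)+i\nu.$$
If $e_i^k\ge a_k$, the right side is at most $i(a_k-\eta H(a_k)+\nu)$, because $H$ is nondecreasing. If $e_i^k<a_k$, the same bound follows from $\sum_{j<i}e_j^k\le(i-1)a_k$ and the monotonicity of $z-\eta iH(z)$. Finally, $H(a_k)\ge\gamma\Lambda(1-\eta\gamma)^k$, so $a_k-\eta H(a_k)+\nu\le a_{k+1}$. ∎

**Proof of Theorem 2.** Summing (10) shows that $\|q_i^k\|\le2MN$ as long as $2N\sigma k\le M$. The ratio $\psi(z)/z$ is nonincreasing, and $\psi$ is increasing or unimodal. Hence, for $z\le2MN$,
$$\varphi_i(z)\ge\eta i\rho_{\min}e^{-2pL}\psi(z)\ge\eta i\gamma\min(z,M).$$
Also $\eta N\gamma\le\lambda\rho_{\max}c^{-p}\le1$. Apply Lemma 1 to (10) with $\Lambda=M$ and $\nu=2N\sigma$, and conclude with (11). ∎

**Proof of Theorem 3.** Let $\ell$ be a potential of $\Psi$. It is convex by (7). Conditioning on the point of cell $i$, put
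$$G_i(r)=\mathbb E[\ell(r+b-V)-\ell(b-V)].$$
Then $G_i$ is convex, its gradient is $c^{-p}$-Lipschitz, and $G_i(0)=0$, $\nabla G_i(0)=0$.

With probability at least $1/2$ we have $\|V-b\|\le2B$. By (7), it follows that $\nabla^2G_i\succeq2\kappa\,\mathrm{Id}$ on the unit ball, where $\kappa=\frac c4((2B+1)^2+c)^{-p-1}$. Convexity, including the bound $\|\nabla G_i(r)\|\ge G_i(r)/\|r\|$, now gives
$$G_i(r)\ge\kappa\min(\|r\|^2,\|r\|),\qquad \|\nabla G_i(r)\|^2\ge\kappa\min(G_i(r),\kappa). \tag{12}$$

In this proof let $F_i^k=\eta i\rho_i\nabla G_i(r_i^k)$, so that $r_i^{k+1}=r_i^k+F_{i-1}^k-F_i^k$. Since $c^{-p}\le1/(\eta i\rho_i)$, smoothness gives
$$G_i(r_i^{k+1})-G_i(r_i^k)\le\frac{2\langle F_i^k,F_{i-1}^k-F_i^k\rangle+\|F_{i-1}^k-F_i^k\|^2}{2\eta i\rho_i}=\frac{\|F_{i-1}^k\|^2-\|F_i^k\|^2}{2\eta i\rho_i}.$$
Thus $e_i^k=\rho_iG_i(r_i^k)$ and $\phi_i^k=\|F_i^k\|^2/(2\eta i)$ satisfy the recursion in Lemma 1 with $\nu=0$. By smoothness and (12), its other hypotheses hold with
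$$\Lambda=\tfrac12\rho_{\max}c^{-p}M^2,\qquad \gamma=\tfrac12\min\{\kappa\rho_{\min},\ \kappa^2\rho_{\min}^2/\Lambda\}.$$
So $h\sum_iG_i(r_i^k)\le\Lambda e^{-\gamma\eta k}/\rho_{\min}$. By (12), $\|r\|\le G_i(r)/\kappa+\sqrt{G_i(r)/\kappa}$. Jensen's inequality and (11) finish the proof. ∎

### B.4 Freezing

The first lemma holds for every $p\ge0$.

**Lemma 2 (Entropy inequality).** *Let $g':[0,\infty)\to[0,2]$ be nondecreasing. Put $g(y)=\int_0^yg'$ and $S_i(z)=\int_0^zg'\circ\varphi_i$. Then*
$$S_i(\|q_i^{k+1}\|)\le S_i(\|q_i^k\|)+g(\|F_{i-1}^k\|)-g(\|F_i^k\|)-D_i^k+4N\sigma, \tag{13}$$
*where, with the indices $i,k$ omitted,*
$$D=\int_{\|F\|}^{\|J\|}\Big[g'(y)-g'\big(\varphi(\|q\|-\|F\|+y)\big)\Big]dy+g'(0)\big(\|q-F\|+\|J\|-\|q-F+J\|\big).$$
*Both terms of $D$ are nonnegative.*

*Proof.* The slope of $S$ lies between $g'(0)$ and $2$. By (9),
$$S(\|q^{k+1}\|)\le S(\|q\|-\|F\|+\|J\|)-g'(0)\big(\|q-F\|+\|J\|-\|q-F+J\|\big)+2N\sigma.$$
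Moreover,
$$S(\|q\|-\|F\|+\|J\|)-S(\|q\|)=\int_{\|F\|}^{\|J\|}g'\big(\varphi(\|q\|-\|F\|+y)\big)\,dy.$$
Add and subtract $g(\|J\|)-g(\|F\|)$, and use $g(\|J_i^k\|)\le g(\|F_{i-1}^k\|)+2N\sigma$. This gives (13).

Since $\varphi$ is $\frac12$-Lipschitz and $\varphi(\|q\|)=\|F\|$,
$$\big|\varphi(\|q\|-\|F\|+y)-\|F\|\big|\le\tfrac12\big|y-\|F\|\big|. \tag{14}$$
The integrand in $D$ is therefore nonnegative for $y>\|F\|$ and nonpositive for $y<\|F\|$, so the oriented integral is nonnegative. The second term is nonnegative by the triangle inequality. ∎

**Conventions.** We now assume the hypotheses of Theorem 4, with $M\ge1$ and $\varepsilon<1$ without loss of generality. The constants $C$, and those implicit in $\asymp$, depend only on the parameters listed there. We take $N$ large.

Over all cells and the first $N^{2p+1}$ iterations, the noise terms in (13) add up to at most $4N^{2p+3-m}\le4$. Taking $g(y)=y$ gives, for $k\le N^{2p+1}$,
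$$\sum_{j\le i}\|q_j^k\|+\sum_{k'<k}\|F_i^{k'}\|\le Mi+4. \tag{15}$$
In particular, $\sum_i\|q_i^k\|\le2MN$.

Put $R=z_*+\varepsilon$ and $i_0=\lfloor\varepsilon N/M\rfloor$. Call a cell *bulk* if $i>i_0$. Bulk cells have $\eta i\rho_i\asymp1$. By (7), each $\varphi_i$ decreases on $[z_*,\infty)$, and
$$\varphi_i(z)/z\asymp z^{-2p},\qquad -\varphi_i'(z)\asymp z^{-2p}\qquad(z\ge R,\ i>i_0). \tag{16}$$

**Lemma 3 (Large residuals must move).** *There are constants $C_1$ and $\delta\in(0,\frac12]$, with $(1-\delta)R\ge z_*$, such that the following event has probability at least $1-dN^{-m}$. For every bulk cell $i$ and every $k\le N^{2p}$ with $z=\|q_i^k\|\ge R$,*
$$\|q_i^{k+n}-q_i^k\|>\delta z\qquad\text{for some }n\le n(z):=\lceil C_1z^{2p}\log N\rceil.$$

*Proof.* Fix $i$ and $k$, and condition on all the noise except $\xi_i^k$. This fixes $q=q_i^k$ and the entire inflow sequence of cell $i$. Suppose that $z=\|q\|\ge R$, and let $\mathbf e=q/z$.

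By (16), $\nabla F_i(q)$ has an eigenvalue $-\beta_1$ along $\mathbf e$ and an eigenvalue $\beta_2$ on $\mathbf e^\perp$, where $\beta_1,\beta_2\in[\beta,\frac12]$ and $\beta=z^{-2p}/C$. Let $\mathcal B$ be the closed ball of radius $\delta z$ about $q$. By the second derivative bound in Appendix A, we can fix $\delta$ so small that $\|\nabla F_i-\nabla F_i(q)\|\le\beta/8$ on $\mathcal B$.

Call a value of $\xi_i^k$ *bad* if the cell stays in $\mathcal B$ through iteration $k+n(z)$. Take two bad values that differ by $\theta\mathbf e$. Let $\Delta_n$ be the difference of the two resulting states at iteration $k+n$. Inflows and later noise cancel, so for $1\le n<n(z)$,
$$\Delta_1=\sigma i\omega_i\theta\,\mathbf e,\qquad \Delta_{n+1}=(P+P_n)\Delta_n,\qquad P=\mathrm{Id}-\nabla F_i(q),\qquad \|P_n\|\le\beta/8.$$

Let $Q(\Delta)=\langle\mathbf e,\Delta\rangle^2-\|\Delta_\perp\|^2$, where $\Delta_\perp$ is the component orthogonal to $\mathbf e$. The eigenvalues of $P$ give $Q(P\Delta)\ge Q(\Delta)+\beta\|\Delta\|^2$. Since $\|P\|\le3/2$, adding $P_n$ changes this value by at most $4\|P_n\|\|\Delta\|^2$. Hence
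$$Q(\Delta_{n+1})\ge Q(\Delta_n)+\tfrac\beta2\|\Delta_n\|^2\ge(1+\tfrac\beta2)\,Q(\Delta_n).$$
Both sequences stay in $\mathcal B$, whose diameter is at most $z\le2MN$. Therefore
$$(\sigma e^{-L}\theta)^2\,(1+\tfrac\beta2)^{n(z)-1}\le(2MN)^2.$$
For $C_1$ large, this forces $|\theta|\le N^{-m-2p-2}$.

Thus the bad set meets each line parallel to $\mathbf e$ in a set of diameter at most $N^{-m-2p-2}$. The volume of the unit ball in dimension $d-1$ is at most $d$ times that in dimension $d$. By Fubini's theorem, the bad set has probability at most $dN^{-m-2p-2}$. A union bound over $i$ and $k$ completes the proof. ∎

The rest of the argument is deterministic on this event.

**Lemma 4 (Coarsening).** *Let $K_j=(2^j/\log^2N)^{1/(2p)}$. For each $j\ge1$ with $2^{j+1}\le N^{2p}$, there is an iteration $k_j\in[2^j,2^{j+1})$ at which at most $CN/K_j$ bulk cells have $\|q_i^{k_j}\|\ge R$.*

*Proof.* Fix $K\in[R,2MN]$ and set
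$$\mu=\max_{i>i_0}\varphi_i((1-\delta)K)\asymp K^{1-2p}.$$
Apply Lemma 2 with $g'(y)=1+\min\{1,y/(2\mu)\}$. Since $S_i(z)\le2z$, summing (13) gives the budget
$$\sum_i\ \sum_{k+1\le N^{2p+1}}D_i^k\le2MN+4. \tag{17}$$

*The cost of one step.* Let $\chi(y)=\min(y^2/\mu,y)$. We claim that a bulk cell with $\|q\|\ge(1-\delta)K$ satisfies
$$D\ge\tfrac1{32}\,\chi(\|J-F\|). \tag{18}$$
Write $y_0=\|F\|$ and $y_1=\|J\|$. Since $\varphi$ decreases beyond $(1-\delta)K$, we have $y_0\le\mu$. Consider the integral in $D$.

- If $y_0\le y\le y_1$, then $\varphi(\|q\|-y_0+y)\le y_0$. The integrand is at least $g'(y)-g'(y_0)\ge\frac12\min\{1,(y-y_0)/\mu\}$.
- If $y_1\le y\le y_0$, then by (14) the integrand is at most $g'(y)-g'(\frac{y+y_0}2)=-(y_0-y)/(4\mu)$.

In both cases the oriented integral is at least $\frac18\chi(|y_1-y_0|)$.

Let $\vartheta$ be the distance between the unit vectors along $q$ and $J$, with $\vartheta=0$ if $J=0$. Then
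$$(\|q-F\|+\|J\|)^2-\|q-F+J\|^2=\|q-F\|\,\|J\|\,\vartheta^2.$$
Since $\|q-F\|\ge y_0$, the second term of $D$ is at least
$$\tfrac14\min(y_0,y_1)\,\vartheta^2\ge\tfrac14\chi\big(\min(y_0,y_1)\,\vartheta\big).$$
Now (18) follows from $\|J-F\|\le|y_1-y_0|+\min(y_0,y_1)\vartheta$ and $\chi(y+y')\le4\chi(y)+4\chi(y')$.

*The cost of one escape.* Suppose that a bulk cell has $\|q_i^k\|\in[K,2K)$ with $k\le N^{2p}$. Follow it until it first leaves the ball in Lemma 3. This *excursion* has $n\le CK^{2p}\log N$ steps, and (18) holds at each of them. By (9), the norms $\|J-F\|$ over these steps add up to at least
$$\delta K-nN\sigma\ge\delta K/2.$$
Either the norms exceeding $\mu$ or the remaining ones contribute at least $\delta K/4$. Using Cauchy–Schwarz in the second case, the excursion dissipates at least
$$\frac1{32}\min\Big\{\frac{\delta K}4,\ \frac{(\delta K/4)^2}{\mu n}\Big\}\ge\frac{K}{C\log N}.$$

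*Counting.* For each bulk cell, cover its visits to $[K,2K)$ up to iteration $N^{2p}$ by disjoint excursions, always starting at the first uncovered visit. By (17), there are at most $CN\log N/K$ excursions in total. Each has at most $CK^{2p}\log N$ steps. So there are at most $CNK^{2p-1}\log^2N$ visits.

Because $2p>1$, summing over dyadic shells gives, for every $K>0$,
$$\#\{(i,k):\ i>i_0,\ k\le N^{2p},\ R\le\|q_i^k\|\le K\}\le CNK^{2p-1}\log^2N.$$
Take $K=K_j$, so that the right side equals $2^j\,CN/K_j$. At some $k_j\in[2^j,2^{j+1})$, at most $CN/K_j$ bulk cells have norm in $[R,K_j]$. By (15), at most $2MN/K_j$ cells have norm above $K_j$. ∎

**Proof of Theorem 4.** Let $k_*$ be the iteration bound in the theorem, and let $j_*$ be the least integer with $2^{j_*}\ge k_*$. Put $k_0=0$ and take $k_1,\dots,k_{j_*}$ from Lemma 4. For a small constant $\varepsilon'>0$, define
$$R_j=\max\Big\{R,\ \frac{\varepsilon'K_j}{\log N}\Big\},\qquad \mu_j=\max_{i>i_0}\varphi_i(R_j),\qquad U_{i,j}=\{z\ge0:\varphi_i(z)>\mu_j\}.$$
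For each bulk cell, the sets $U_{i,j}$ increase with $j$ and satisfy $U_{i,j}\subset[0,R_j]$. For large $N$ we have $R_0=R$.

On the iterations $k_j\le k<k_{j+1}$, apply Lemma 2 with $g'(y)=\mathbf 1\{y>\mu_j\}$, so that $g(y)=(y-\mu_j)_+$. The total entropy of the bulk is
$$\mathcal S_j(k)=\sum_{i>i_0}\mathrm{Leb}\big(U_{i,j}\cap[0,\|q_i^k\|]\big).$$
By (15), the total flux entering the bulk from cell $i_0$ is at most $\varepsilon N+4$. Summing (13) over bulk cells and over $k<k_{j_*}$ therefore gives
$$\sum_{k<k_{j_*}}\|F_N^k\|\le\underbrace{\mathcal S_0(0)+\sum_{1\le j<j_*}\big[\mathcal S_j(k_j)-\mathcal S_{j-1}(k_j)\big]}_{\mathrm{(I)}}+\underbrace{\sum_{0\le j<j_*}2^{j+2}\mu_j}_{\mathrm{(II)}}+\varepsilon N+8.$$

*Term (I).* For each cell, this term measures subsets of the disjoint sets $U_{i,0}$ and $U_{i,j}\setminus U_{i,j-1}$. Their parts inside $[0,R]$ contribute at most $R$ per cell in total.

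A part beyond $R$ contributes at stage $j$ only if $R_j>R$ and $\|q_i^{k_j}\|>R$. By Lemma 4, these contributions at stage $j$ add up to at most
$$\frac{\varepsilon'K_j}{\log N}\cdot\frac{CN}{K_j}=\frac{C\varepsilon'N}{\log N}.$$
There are at most $C\log N$ stages. Choosing $\varepsilon'$ small gives $\mathrm{(I)}\le(R+\varepsilon)N$.

*Term (II).* By (16), $\mu_j\le C(K_j/\log N)^{1-2p}$. Since $2^j=K_j^{2p}\log^2N$, we get $2^j\mu_j\le CK_j(\log N)^{2p+1}$. The sequence $K_j$ is geometric, and $2^{j_*}\le2k_*$ gives
$$K_{j_*}\le(2/C_*)^{1/(2p)}\,N\,(\log N)^{-(2p+1)}.$$
Hence $\mathrm{(II)}\le\varepsilon N$ when $C_*$ is large.

Finally, (8) shows that for every $k\le k_*$,
$$\|f_N^k-f_N^0\|\le e^L\,h\sum_{k'<k_{j_*}}\|F_N^{k'}\|+k_*\sigma\le e^L(z_*+5\varepsilon).$$
Replacing $\varepsilon$ by $\varepsilon/5$ proves the theorem. ∎

**Proof of Corollary 1.** The upper bounds follow from Theorem 2, since $N\sigma k\to0$ for $k=O(N^{\max(1,2p)})$.

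To reach error $E/2$, the generator must move by at least $E/2$. For $p>1/2$, apply Theorem 4 with $\varepsilon$ so small that $e^L(z_*+\varepsilon)<E/2$.

For $p\le1/2$, apply Lemma 2 with $g'(y)=\mathbf 1\{y>M/2\}$. The initial entropy vanishes because $\varphi_i(z)\le z/2$. Hence
$$\sum_{k'<k}\|F_N^{k'}\|\le k\,(M/2+4N^2\sigma).$$
By (8), the generator moves by at most $Ck/N$ in $k$ iterations, so $k_E\ge N/C$. ∎
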